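# The Cheeger constant of domains swept out by short curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krejčiřík and Pratelli proved that a curved strip of width $2a$ has Cheeger constant at least $1/a$. We show that the same bound holds for every open planar set, of any connectivity, carrying a continuous function whose level sets have length at most $2a$. The function may be real-valued or may wind about one point. In the real-valued case we obtain a sharp Bonnesen inequality with no topological assumption. Curved annuli and stadiums show that the constants are optimal. For convex sets and real-valued functions we also prove the sharp bound on the Cheeger constant in every dimension.

## 1 Introduction

For an open set $\Omega\subseteq\mathbb R^2$, consider the *Cheeger constant*
$$h(\Omega):=\inf_{S\Subset\Omega}\frac{P(S)}{|S|},$$
where $P(S)$ is the perimeter of $S$ and $|S|>0$ is its area. The compact inclusion makes slits count as boundary. For bounded Lipschitz sets it can be dropped without changing the infimum.

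Our starting point is the following result on the curved strip $\Omega_{\Gamma,a}$, which is the union of the non-overlapping normal segments of length $2a$ centred on a curve $\Gamma$.

**Theorem 1** ([KP]). *If $\Gamma$ is closed or has infinite length, then $h(\Omega_{\Gamma,a})=1/a$. If $\Gamma$ is an arc of finite length, then*
$$\frac1a+\frac1{400|\Gamma|}\le h(\Omega_{\Gamma,a})\le\frac1a+\frac2{|\Gamma|}.$$

Leonardi and Pratelli [LP] showed that the correction for long arcs is asymptotic to $\pi/(2|\Gamma|)$. Their description of Cheeger sets was extended to Jordan domains without necks in [LNS]. The first assertion of Theorem 1 was extended to round tubes in $\mathbb R^d$ in [KLV], and to space forms in [V].

Bounds for more general planar domains come from the inradius, at the price of a topological restriction.

**Theorem 2** (Known inradius bounds). *Let $\Omega$ be a planar domain with finite inradius $r$.*

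1. *If $\Omega$ is bounded by a rectifiable Jordan curve, then $rP(\Omega)\ge|\Omega|+\pi r^2$ (Bonnesen's inequality, see [O2]).*
2. *If $\Omega$ is simply or doubly connected, then $h(\Omega)\ge1/r$ (Osserman [O1]).*
3. *If $\Omega$ has connectivity $n\ge2$, then $h(\Omega)\ge\sqrt{2/n}\,/r$ (Croke [Cr]).*

Some dependence on the connectivity is unavoidable, since $\mathbb R^2\setminus\mathbb Z^2$ has finite inradius and zero Cheeger constant.

The aim of this paper is to show that the bound $h\ge1/a$ needs only one feature of a strip: it is swept out by sets of length $2a$. These sets need not be straight or connected, and the domain may have infinitely many holes.

More precisely, suppose that all level sets of a continuous function on $\Omega$ have length at most $2a$. If the function is real-valued, then (Theorem 11)
$$aP(S)\ge|S|+\pi a^2\qquad\text{for all }S\Subset\Omega\text{ with }|S|\ge\pi a^2 .$$
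If it is real-valued, or circle-valued and winding about one point, then (Theorems 11 and 12)
$$h(\Omega)\ge\frac1a .$$
Thus curved annuli and infinite curved strips minimize the Cheeger constant in this whole class. Theorem 13 gives the sharp bound for convex sets in $\mathbb R^d$. Section 4 shows that the constants are optimal, and that it would not suffice to bound the connected components of the level sets.

We close with two comments. First, the hypothesis forces $r\le a$. For simply and doubly connected domains the bound $h\ge1/a$ therefore follows from Theorem 2. The new point is that nothing is lost as the connectivity grows. The result can also be read as a sharp lower bound, in terms of area and perimeter, for the *waist* or *relative width* of a planar domain; see [Kl, CL] for these notions.

Second, the proof uses parallel curves, a classical tool [SN], but for a distance in which holes are crossed at no cost. A front for this distance may advance by more than $a$, and may become longer than the boundary it has met. The main new step, Lemma 6, shows that such a front can be exchanged for another by reflecting its boundary values.

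### 1.1 The geometrical setting

**Definition 3.** A *real sweepout* of $\Omega$ is a continuous function $u:\Omega\to\mathbb R$. An *angular sweepout* is a map $u:\Omega\to\mathbb R/\mathbb Z$ of the form
$$u=\frac{q\theta}{2\pi}+v,$$
where $q\ne0$ is an integer, $\theta$ is the polar angle about a point $o\notin\Omega$, and $v:\Omega\to\mathbb R$ is continuous. A sweepout has *width at most $2a$* if $\mathcal H^1(\{u=t\})\le2a$ for every $t$.

On a curved strip, the arclength of the foot point on $\Gamma$ is a sweepout of width $2a$. It is real if $\Gamma$ is not closed. If $\Gamma$ is closed, it is angular after division by $|\Gamma|$.

To treat both kinds together, we work on a flat surface $\Pi$ which is either the plane or the universal cover of a punctured plane. A *polygon* is a finite union of closed triangles in $\Pi$. A *polygonal disc* is an open set $G$ bounded by a simple closed polygonal line. We denote by $k$ the signed measure on $\partial G$ which gives each vertex its exterior angle. Thus $k(\partial G)=2\pi$.

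Fix a polygon $E$. We only consider discs $G$ for which $\partial G\cap\partial E$ is finite. For a path or a curve $\gamma$, let $\ell(\gamma)$ be the length of its part lying in $\operatorname{int}E$. Let $d_G(x,y)$ be the minimum of $\ell$ over polygonal paths in $\overline G$ from $x$ to $y$. This pseudodistance vanishes on each of the finitely many components of $\overline G\setminus\operatorname{int}E$.

## 2 The main geometrical results

We first introduce the functions whose level lines will serve as parallel curves.

**Definition 4.** A function $w:\overline G\to\mathbb R$ is a *wave* on $G$ if:

- (a) $|w(x)-w(y)|\le d_G(x,y)$ for all $x,y$;
- (b) every $x$ is joined to some $y\in\partial G$ by a polygonal path $\gamma\subset\overline G$ with $w(x)=w(y)-\ell(\gamma)$;
- (c) $E\cap\overline G$ is a finite union of semialgebraic pieces, on each of which $w$ either has the form $c-|x-p|$ or is affine with unit gradient.

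By (b), a wave attains its maximum on $\partial G$. Adding a constant to a wave gives a wave. So does restricting it to a smaller disc $G'$: in (b), keep the path after its last visit to $\partial G'$.

For a finite non-empty set $Y\subset\partial G$ and constants $c_y$, the function
$$\max_{y\in Y}\,\big(c_y-d_G(\cdot,y)\big)\tag{1}$$
is a wave. Only (c) needs comment. The last segment of a shortest path to a point of $\operatorname{int}E$ either starts at one of finitely many points, or leaves an edge of $E$ orthogonally. The possible starting points are those of $Y$, the vertices of $G$ and $E$, and those of $\partial G\cap\partial E$.

For a wave $w$, set
$$L(t):=\ell\big(G\cap\{w=t\}\big),\qquad e_w(t):=L(t)-\mathcal H^1\big(\partial E\cap G\cap\{w>t\}\big).$$
We think of the front $\{w=t\}$ as advancing when $t$ decreases. Then $e_w$ is the excess of its length over the length of the boundary it has met.

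Given $a>0$, define
$$\Phi(G,w):=\big|E\cap G\cap\{w\le0\}\big|-\int_{\partial E\cap G}(a-w_+)\,d\mathcal H^1 .\tag{2}$$
This compares the area not yet covered with the credit left on $\partial E$, if each unit of boundary starts with credit $a$. Since $|\nabla w|=1$ almost everywhere in $E\cap G$, the coarea formula gives
$$\Phi(G,w)=|E\cap G|-a\,\mathcal H^1(\partial E\cap G)-\int_0^\infty e_w(t)\,dt .\tag{3}$$

**Lemma 5** (Length of the fronts). *For all $s<t$ outside a finite set of exceptional values,*
$$e_w(s)-e_w(t)\le\frac\pi2\,\ell\big(\partial G\cap\{s<w<t\}\big)-\int_s^t k(\{w>\tau\})\,d\tau+2\pi\Big(\min_{\overline G}w-s\Big)_+ .\tag{4}$$

*Proof.* Stratify $E\cap\overline G$ into finitely many points, analytic arcs and open cells, compatibly with (c) and with the vertices and edges of $G$ and $E$. Include among the points the centres $p$ from (c) that lie in this set. Arrange that on each arc $w$ is either constant or has non-zero derivative.

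The exceptional values are those taken at the points, on the arcs where $w$ is constant, and on $\overline G\setminus\operatorname{int}E$. All other values are called regular.

*Step I. Regular values.* At a regular value $\tau$, the front lies in $\operatorname{int}E$ and meets the arcs of the stratification transversally from each side. It therefore consists of disjoint simple curves without cusps, made of segments and circular arcs. These curves are closed or end transversally on edges of $G$, and their vertices depend smoothly on $\tau$.

Suppose that $U=\{w<\tau\}$ is not empty. By (b), each point of $\overline G\setminus U$ can be joined to $\partial G$ outside $U$. Hence the components of $U$ are topological discs.

Let $x\in G$ be a corner of the front, and take $x'$ close to $x$ on the path given by (b). By (a), the ball with centre $x'$ and radius $|x-x'|$ misses $U$. So the exterior angle $\varphi$ of $U$ at $x$ lies in $[0,\pi)$.

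Let $\kappa$ be the curvature of the front, positive where $U$ is convex. Let $\beta\in(0,\pi)$ denote the interior angles of $U$ at the endpoints of the front. The front moves with unit normal speed, so
$$L'(\tau)=\int\kappa+\sum2\tan\frac\varphi2+\sum\cot\beta .$$
The Gauss–Bonnet formula for $U$ gives
$$\int\kappa+\sum\varphi+\sum(\pi-\beta)+k(\{w<\tau\})\ge2\pi .$$
We have $2\tan(\varphi/2)\ge\varphi$. Also $(\pi-\beta)\sin\beta-\cos\beta\le\pi/2$, because the left side has derivative $(\pi-\beta)\cos\beta$ and so is largest at $\beta=\pi/2$. Consequently
$$-L'(\tau)\le\frac\pi2\sum\frac1{\sin\beta}-k(\{w>\tau\}).\tag{5}$$
If $U$ is empty, that is, if $\tau<\min w$, then (5) holds with $2\pi$ added on the right.

At an endpoint of the front, the derivative of $w$ along $\partial G$ has modulus $\sin\beta$. Hence the integral of $\sum1/\sin\beta$ over an interval $I$ of regular values is $\ell(\partial G\cap\{w\in I\})$. On such an interval $e_w'=L'$.

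*Step II. Exceptional values.* Within a cell, the fronts lie on concentric circles or parallel lines. Therefore $L(\tau-)$ counts each arc of $\{w=\tau\}$ once for each side that lies in $E\cap G$ and on which $w<\tau$. Likewise $L(\tau+)$ counts the sides on which $w>\tau$.

By (b), an arc inside $G\cap\operatorname{int}E$ has at least one side of the second kind. An arc on $\partial E$ or $\partial G$ has at most one side in $E\cap G$. Thus
$$L(\tau-)-L(\tau+)\le\mathcal H^1(\partial E\cap G\cap\{w=\tau\})+\ell(\partial G\cap\{w=\tau\}).$$
This says that $e_w(\tau-)-e_w(\tau+)\le\ell(\partial G\cap\{w=\tau\})$. Adding these jumps to the integral of (5) proves (4). ∎

The term containing $k$ in (4) is the obstacle, because $\partial G$ may spiral many times. We remove it by comparing two waves for which it cancels.

**Lemma 6** (Reflection). *Let $\lambda=\ell(\partial G)$, and let $w$ be a wave with $\rho:=\max w>\lambda/2$ and $\min w<0$. Suppose that $e_w(s_j)\ge0$ for a sequence of regular values $s_j\uparrow0$. Then there is a wave $w^*$ on $G$ with $\max w^*=\rho$ and*
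$$\Phi(G,w^*)\ge\Phi(G,w)+\pi\rho\,(2\rho-\lambda).$$

*Proof.* Let $m=\min_{\partial G}w$. By (a), $m\ge\rho-\lambda/2>0$. On $\partial G$ define the reflected values
$$g:=\rho+m-w,\qquad\text{so that}\quad m\le g\le\rho .$$
Let $Y$ consist of the vertices of $G$ and one point where $g=\rho$. Define $w^*$ by (1) with $c_y=g(y)$. By (a), $w^*\le g$ on $\partial G$, with equality on $Y$ and hence on the support of $k$. In particular, $\max w^*=\rho$ and $\min w^*\le m$.

*Step I. An upper bound for $w^*$.* Apply (4) to $w^*$ with $t>\rho$, where $e_{w^*}(t)=0$. For almost every $s>0$,
$$e_{w^*}(s)\le\frac\pi2\,\ell(\{g>s\})-\int(g-s)_+\,dk+2\pi(m-s)_+ .$$
Integration gives
$$\int_0^\infty e_{w^*}\le\frac\pi2\int_{\partial G}g\,d\ell-\frac12\int g^2\,dk+\pi m^2 .\tag{6}$$

*Step II. A lower bound for $w$.* Apply (4) to $w$ with $s=s_j$. Its last term vanishes for large $j$. Letting $j\to\infty$, we find for almost every $t>0$ that
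$$e_w(t)\ge-\frac\pi2\,\ell(\partial G\cap\{w<t\})+\int\min(w,t)\,dk .$$
Integrate over $0<t<\rho+m$, recalling that $e_w$ vanishes above $\rho$. On $\partial G$ we have
$$\int_0^{\rho+m}\min(w,t)\,dt=\tfrac12\big((\rho+m)^2-g^2\big).$$
Hence
$$\int_0^\infty e_w\ge-\frac\pi2\int_{\partial G}g\,d\ell-\frac12\int g^2\,dk+\pi(\rho+m)^2 .\tag{7}$$

*Step III. Conclusion.* Going round $\partial G$ in either direction from a maximum point, $w$ falls from $\rho$ to $m$ with slope at most one with respect to $\ell$. Therefore
$$\int_{\partial G}g\,d\ell=\rho\lambda-\int_{\partial G}(w-m)\,d\ell\le\rho\lambda-(\rho-m)^2 .$$
Subtracting (6) from (7) and using (3), we obtain
$$\Phi(G,w^*)-\Phi(G,w)\ge\pi\big[(\rho+m)^2-m^2-\rho\lambda+(\rho-m)^2\big]=\pi\big[\rho(2\rho-\lambda)+m^2\big].\qquad∎$$

**Lemma 7** (Raising a wave). *Suppose that $\Phi(G,w)\le0$ for every wave on $G$ with $\max w=a$. Then the same holds for every wave with $\ell(\partial G)/2<\max w\le a$.*

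*Proof.* Fix $\rho_0\in(\ell(\partial G)/2,a]$ and put $\eta=\pi\rho_0(2\rho_0-\ell(\partial G))>0$. Let $M$ be the supremum of $\Phi(G,w)$ over waves with $\rho_0\le\max w\le a$. By (2), $M\le|E|$.

Suppose that $M>0$, and choose such a wave with $\Phi(G,w)>\max(0,M-\eta)$. By (3),
$$\Phi(G,w+c)-\Phi(G,w)=-\int_{-c}^0e_w .\tag{8}$$
Replace $w$ by the wave $w+c$ which maximizes $\Phi$ over $0\le c\le a-\max w$. Since $\Phi(G,w)>0$, the hypothesis gives $\max w<a$, and (2) gives $\min w<0$.

By maximality, (8) is non-positive for all small $c>0$. Hence $e_w(s_j)\ge0$ for some regular values $s_j\uparrow0$. Lemma 6 now gives a wave with the same maximum and $\Phi(G,w^*)>M$, a contradiction. ∎

We next replace a sweepout by a finite object. A *tiling* of a closed polygonal disc $Q$ is an ordered list $T_1,\dots,T_N$ of closed polygonal discs with disjoint interiors and union $Q$, such that at most three edges meet at any vertex. Its *cuts* are
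$$C_j:=\partial(T_1\cup\dots\cup T_j),\qquad0\le j\le N.$$
By the condition on the vertices, each cut is a disjoint union of simple closed curves. The cuts $C_{j-1}$ and $C_j$ differ exactly in the edges of $\partial T_j$.

Discretizations like the following one are common in min-max theory; compare [CL].

**Lemma 8** (Discrete sweepouts). *Let $O\subset\Pi$ be open, let $u:O\to\mathbb R$ be continuous with level sets of length at most $2a$, and let $E\subset O$ be a polygon. Let $Q$ be a closed polygonal disc containing $E$ in its interior. For every $\varepsilon>0$ there are a neighbourhood $V$ of $E$ and a tiling of $Q$ such that all tiles have diameter and perimeter at most $\varepsilon$, and*
$$\mathcal H^1(C_j\cap V)\le2a+\varepsilon\qquad\text{for all }j.$$

*Proof.* Fix a small $\delta\le\varepsilon/8$ and an open set $V$ with $E\subset V\Subset O\cap\operatorname{int}Q$.

*Step I. Nested polygons.* The level sets of $u$ have zero area. So we can choose $t_0<\dots<t_n$ with $t_0<u<t_n$ on $\overline V$ and $|V\cap\{t_{i-1}\le u<t_i\}|<\delta^2$.

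The boundary of $S_i=\{u<t_i\}$ in $O$ lies in a level set. Hence $P(S_i;O)\le2a$ (see [AFP, Prop. 3.62]). Shrinking $V$, we may assume that $P(S_i;\partial V)=0$ for all $i$.

Mollify the functions $\chi_{S_i}$ with a common kernel and interpolate linearly on a common fine triangulation. This gives sequences of piecewise affine functions $0=f_0\le\dots\le f_n=1$ on $Q$ with
$$f_i\to\chi_{S_i}\ \text{ in }L^1(V),\qquad\int_V|\nabla f_i|\to P(S_i;V).$$
By lower semicontinuity, $\liminf P(\{f_i>c\};V)\ge P(S_i;V)$ for each $c\in(0,1)$. By the coarea formula, these perimeters therefore converge to $P(S_i;V)$ in $L^1(dc)$. A single level $c$ can thus be used for all $i$. We obtain polygons $\emptyset=A_0\subset\dots\subset A_n=Q$ with
$$\mathcal H^1(\partial A_i\cap V)\le2a+\delta,\qquad|V\cap(A_i\setminus A_{i-1})|<\delta^2 .$$

*Step II. From $A_{i-1}$ to $A_i$.* Let $D=A_i\setminus A_{i-1}$. Averaging over translations gives a square grid of mesh $\delta$ which meets $D\cap V$ in length at most $2\delta$. Divide each square into columns by vertical segments through all vertices of its intersection with $D$. This splits $D$ into trapezoids and triangles. List them square by square, and within each square column by column from left to right.

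Give a piece $T$ the weight
$$\mathcal H^1(\partial T\cap\partial A_i\cap V)-\mathcal H^1(\partial T\cap\partial A_{i-1}\cap V).$$
The weights add up to $\Delta=\mathcal H^1(\partial A_i\cap V)-\mathcal H^1(\partial A_{i-1}\cap V)$. As in the classical cycle lemma, rotate the list so that it starts just after a maximal partial sum. Then all partial sums are at most $\max(0,\Delta)$.

Add the pieces to $A_{i-1}$ in this order. At each stage, the length of the boundary in $V$ is the sum of three terms: $\mathcal H^1(\partial A_{i-1}\cap V)$, the partial sum of the weights, and the length in $V$ of the interface between added and remaining pieces. The interface lies on the grid or on the sides of at most two columns, so it contributes at most $6\delta$. The total is at most $2a+7\delta$.

*Step III. The vertices.* Around every vertex of the resulting subdivision of $Q$, cut out a tiny square, intersected with $Q$. Choose these new tiles with total perimeter below $\delta$, and put them first in the list. Now at most three edges meet at any vertex, and each cut has grown by at most $\delta$. ∎

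**Lemma 9** (Induction over the cuts). *Let $Q$ be tiled by tiles of diameter and perimeter at most $\varepsilon$, whose boundaries meet $\partial E$ in finite sets. Suppose that $\ell(C_j)\le2a-4\varepsilon$ for all $j$. If $G$ is bounded by a component of a cut, then*
$$\Phi(G,w)\le0\qquad\text{for every wave on }G\text{ with }\ \ell(\partial G)/2<\max w\le a .$$

*Proof.* We argue by induction on the number of tiles in $\overline G$. By Lemma 7, we may assume that $\max w=w(b)=a$ for some $b\in\partial G$.

*Step I. Removing a tile.* Give the exterior of $Q$ the index $N+1$. Along $\partial G$, the indices of the inner tiles are either all larger or all smaller than those of the outer tiles. In the first case, let $T=T_i$ be the inner tile along $\partial G$ with the smallest index, and put $C=C_{i-1}$, $C'=C_i$. In the second case, take the largest index and put $C=C_i$, $C'=C_{i-1}$. In both cases $\partial G$ is a component of $C$.

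Let $\gamma_0=\partial G,\gamma_1,\dots,\gamma_p$ be the components of $C$ that meet $T$. The curves $\gamma_1,\dots,\gamma_p$ lie in $G$. The tile $T$ is outside each of them, because it touches $\partial G$. As they all touch $T$, they bound disjoint discs $G_1,\dots,G_p$.

The open set $G\setminus(T\cup\overline G_1\cup\dots\cup\overline G_p)$ has connected complement. Each edge of its boundary belongs to exactly one of $C$ and $\partial T$, and hence to $C'$. Its components $G_{p+1},\dots,G_q$ are therefore discs bounded by components of $C'$.

All the discs $G_1,\dots,G_q$ contain fewer tiles than $G$. If $\overline G$ is a single tile, then $q=0$.

*Step II. The values of $w$.* The set $Z=\gamma_0\cup\dots\cup\gamma_p\cup\partial T$ is a connected union of closed curves. So there is a closed path based at $b$ which runs once through each of these curves. Its $\ell$-length $\Lambda$ satisfies
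$$\Lambda\le\ell(C)+\varepsilon\le2a-3\varepsilon .$$
By (a), $w\ge a-\Lambda/2>\varepsilon$ on $Z$. It follows that $w>0$ on $Z\cup T$.

Each $\partial G_l$ lies in $Z$, so the closed path covers it. Of the part of the path before its first visit to $\partial G_l$ and the part after its last visit, one has $\ell$-length at most $(\Lambda-\ell(\partial G_l))/2$. Thus
$$\max_{\overline G_l}w\ge a-\frac{\Lambda-\ell(\partial G_l)}2>\frac{\ell(\partial G_l)}2 .$$

*Step III. Conclusion.* By Step II, the induction hypothesis applies to the restriction of $w$ to each $G_l$. Moreover, these discs cover $G\cap\{w\le0\}$. Since $a-w_+\ge0$, formula (2) gives
$$\Phi(G,w)\le\sum_{l=1}^q\Phi(G_l,w)\le0.\qquad∎$$

**Lemma 10** (The inequality for polygons). *Let $O$, $u$ and $E$ be as in Lemma 8. Then there is $\rho\in(0,a]$ such that*
$$|E|+\pi\rho^2\le\rho\,P(E).\tag{9}$$

*Proof.* Take the tiling of Lemma 8. Translate $E$ slightly inside $V$, so that $\partial E$ meets the boundaries of the tiles in finite sets. Then Lemma 9 applies with $a'=a+3\varepsilon$ in place of $a$.

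Let $G=\operatorname{int}Q$, so that $\ell(\partial G)=0$. Fix $y\in\partial G$ and put
$$R=\max d_G(\cdot,y),\qquad\rho=\min(a',R),\qquad w=\rho-d_G(\cdot,y).$$
Then $w=\rho>0$ on $\partial G$, and $\min w\le0$. Applying (4) with $t>\rho$ gives $e_w(s)\le-2\pi(\rho-s)$ for almost every $s\in(0,\rho)$. Hence
$$\int_0^\infty e_w\le-\pi\rho^2.$$

If $\rho=a'$, Lemma 9 and (3) give $|E|-\rho P(E)\le\int_0^\infty e_w$. If $\rho=R$, then $w\ge0$, and the same inequality follows from
$$\int_0^\infty e_w=|E|-\int_{\partial E}w\,d\mathcal H^1.$$
So (9) holds for some $\rho\le a+3\varepsilon$. Let $\varepsilon\to0$ and pass to a convergent subsequence of the values $\rho$. The limit is positive because $|E|>0$. ∎

## 3 The main results

### 3.1 The case of a real sweepout

**Theorem 11.** *Let $\Omega\subseteq\mathbb R^2$ be an open set with a real sweepout of width at most $2a$. Then:*

1. *$h(\Omega)\ge1/a$.*
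2. *Every $S\Subset\Omega$ with $|S|\ge\pi a^2$ satisfies $aP(S)\ge|S|+\pi a^2$.*
3. *If $\pi a^2\le|\Omega|<\infty$, then*
$$h(\Omega)\ge\frac1a+\frac{\pi a}{|\Omega|}.\tag{10}$$

*Proof.* Let $S\Subset\Omega$ have positive area and finite perimeter. It can be approximated in area and perimeter by polygons in $\Omega$. Lemma 10 then gives $\rho\in(0,a]$ with
$$P(S)\ge\frac{|S|}\rho+\pi\rho.$$
This proves the first assertion. The right side decreases in $\rho$ as long as $\pi\rho^2\le|S|$, which proves the second.

If $|S|\ge\pi a^2$, the second assertion gives $P(S)/|S|\ge1/a+\pi a/|\Omega|$. If $|S|<\pi a^2$, the isoperimetric inequality gives $P(S)/|S|>2/a$, which is at least the right side of (10). ∎

### 3.2 The case of an angular sweepout

**Theorem 12.** *Let $\Omega\subseteq\mathbb R^2$ be an open set with an angular sweepout of width at most $2a$. Then $h(\Omega)\ge1/a$.*

*Proof.* Let $\Pi$ be the universal cover of $\mathbb R^2\setminus\{o\}$, and let $O$ be the preimage of $\Omega$. On $O$, the function $\tilde u=q\theta/2\pi+v$ is real-valued. Since $q\ne0$, each level set of $\tilde u$ projects injectively into a level set of $u$. So it has length at most $2a$.

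Given a polygon $S\subset\Omega$, let $E_n$ be the part of its preimage where $0\le\theta\le2\pi n$. By Lemma 10,
$$n|S|=|E_n|\le aP(E_n)\le a\big(nP(S)+2\operatorname{diam}S\big).$$
Divide by $n$ and let $n\to\infty$. General sets $S\Subset\Omega$ follow by approximation. ∎

### 3.3 The case of a convex set in any dimension

Here a different argument applies. It starts from the Neumann problem used in Cabré's proof of the isoperimetric inequality [Ca]. We write $\omega_{d-1}$ for the volume of the unit ball of $\mathbb R^{d-1}$.

**Theorem 13.** *Let $\Omega\subseteq\mathbb R^d$, $d\ge2$, be open and convex. Let $u:\Omega\to\mathbb R$ be continuous, with $\mathcal H^{d-1}(\{u=t\})\le\omega_{d-1}a^{d-1}$ for every $t$. Then $h(\Omega)\ge(d-1)/a$.*

*Proof.* It suffices to bound $\mu=P(S)/|S|$ for a smooth connected open set $S\Subset\Omega$. Solve $\Delta\phi=\mu$ in $S$ with $\partial_\nu\phi=1$ on $\partial S$, and consider the convex function
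$$\psi(\xi)=\max_{x\in\overline S}\big(\xi\cdot x-\phi(x)\big).$$
For $|\xi|<1$, the boundary condition forces any maximum point $x$ to be interior. There $\nabla\phi(x)=\xi$, and $M=D^2\phi(x)$ is non-negative with trace $\mu$.

Suppose that $\psi$ is twice differentiable at $\xi$, as holds almost everywhere. Testing $\psi(\xi+\eta)$ with the point $x+(M+\delta I)^{-1}\eta$ gives $D^2\psi(\xi)\ge(M+\delta I)^{-1}$ for every $\delta>0$. Hence
$$D^2\psi>0,\qquad\operatorname{tr}\big((D^2\psi)^{-1}\big)\le\mu\tag{11}$$
almost everywhere in the unit ball.

The singular part of $D^2\psi$ is non-negative, and $X\mapsto\operatorname{tr}X^{-1}$ is convex and decreasing on positive matrices. So the mollification $\psi_\varepsilon$ satisfies (11) everywhere in $B=B_{1-\varepsilon}$.

Thus $F=\nabla\psi_\varepsilon$ maps $B$ diffeomorphically onto a subset of the convex hull of $\overline S$, which lies in $\Omega$. The differential of $F^{-1}$ is symmetric and positive, with trace at most $\mu$. By the arithmetic-geometric mean inequality, its Jacobian on any hyperplane is at most $(\mu/(d-1))^{d-1}$.

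The level sets of $u$ have zero volume, so we can choose $t$ such that $\{u\circ F<t\}$ fills half of $B$. By the relative isoperimetric inequality in a ball (see [BZ]), its reduced boundary in $B$ has at least the measure of an equatorial disc. The map $F$ sends this boundary into $\{u=t\}$. The area formula gives
$$\omega_{d-1}(1-\varepsilon)^{d-1}\le\Big(\frac\mu{d-1}\Big)^{d-1}\omega_{d-1}a^{d-1}.$$
Letting $\varepsilon\to0$ finishes the proof. ∎

We do not know whether Theorem 13 holds without convexity when $d\ge3$. Nor do we know whether Theorem 12 holds for circle-valued maps winding about several different holes.

## 4 Explicit models

### 4.1 Curved annuli, infinite strips and cylinders

By Theorem 1, infinite curved strips give equality in the first assertion of Theorem 11, and curved annuli give equality in Theorem 12. Removing finitely many points changes neither the Cheeger constant nor the width of the sweepout. So the bound $1/a$ is attained in every finite connectivity.

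In Theorem 13, equality holds for the infinite round cylinder of radius $a$, as one sees by testing with long pieces of it.

### 4.2 Stadiums

Let $\Omega$ be the $a$-neighbourhood of a segment of length $l\ge0$. The coordinate along the segment is a real sweepout of width $2a$, and
$$\frac{P(\Omega)}{|\Omega|}=\frac{2l+2\pi a}{2al+\pi a^2}=\frac1a+\frac{\pi a}{|\Omega|}.$$
Hence (10) is attained for every admissible value of the area, and the term $\pi a^2$ in Theorem 11 cannot be increased.

For a finite curved strip with $|\Gamma|\ge\pi a/2$, inequality (10) reads $h\ge1/a+\pi/(2|\Gamma|)$. This agrees with the asymptotics of [LP].

### 4.3 The punctured plane

It is essential to bound the total length of each level set. On $\Omega=\mathbb R^2\setminus\mathbb Z^2$, where $h(\Omega)=0$, consider
$$u(x,y)=\frac{\sin\pi x}{\sin^2\pi x+\sin^2\pi y}.$$
The components of $\{u=0\}$ are open unit segments.

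Any other level set avoids the lines $x\in\mathbb Z$. It also avoids either the lines $y\in\mathbb Z$, where $|u|\ge1$, or the lines $y\in\mathbb Z+\frac12$, where $|u|\le\frac12$. So each of its components lies in an open unit square. There it meets each vertical line at most twice and each horizontal line at most four times, so its length is at most $6$.

Thus every component of every level set has length at most $6$, and yet the Cheeger constant vanishes.
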